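# Convergence of Smooth Q-Learning Algorithms Without Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract**—Asynchronous Q-learning with the log-sum-exp or mellowmax operator is known to converge under Robbins–Monro step-sizes when the discount factor is below one. This paper removes the discount, allows Markovian sampling, and assumes nothing about the transition structure. Under the Robbins–Monro conditions alone, the iterates converge with probability one if and only if the smooth Bellman equation has a solution, unique or not. The same statement is false for the max operator. When there is no solution, the iterates are the sum of an explicit linear term, an explicit logarithmic term, and an almost surely convergent remainder. This expansion holds in every finite Markov decision process, under a step-size condition that is sharp among Robbins–Monro power laws. With visit-count step-sizes, the softmax policy converges to an optimal policy of the entropy-regularized multichain average-reward problem.

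**Index Terms**—Reinforcement learning, smooth Q-learning, multichain Markov decision processes, convergence, stochastic approximation

## I. INTRODUCTION

Smooth variants of Q-learning [1] replace the maximum in the update by the log-sum-exp (LSE) operator [2] or the mellowmax operator [3]. Using an ordinary differential equation (ODE) model, Lee [4, Theorem 3] proved that these algorithms converge almost surely under independent sampling, scalar Robbins–Monro step-sizes, and a discount factor $\gamma<1$. The discounted case also falls under the contraction results of [5], [6], and finite-time bounds are given in [7].

Our goal is to determine what the same algorithms do when $\gamma=1$ is allowed. The Bellman operator may then have one fixed point, a continuum of them, or none. Let $\lambda$ be the inverse temperature and $t_k$ the accumulated step-size. For every finite Markov decision process (MDP), we give explicit vectors $\eta$ and $\zeta$, and a step-size condition under which

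$$\lambda Q_k-t_k\eta-(\ln t_k)\zeta\quad\text{converges with probability one.}\tag{1}$$

Both vectors vanish exactly when a fixed point exists. In that case the Robbins–Monro conditions suffice.

The closest undiscounted results restrict the model, the step-sizes, or the algorithm. For stochastic shortest path problems, [5], [8] use assumptions that make the fixed point unique. General non-expansive maps with a fixed point are treated in [9]–[11]. For step-sizes $k^{-a}$, the result of [10] needs $a>2/3$, and its Markovian counterpart [11] needs $a>4/5$. Relative value iteration (RVI) Q-learning converges in weakly communicating MDPs under additional step-size conditions [12], [13]. Chen and Nanda [14] analyze undiscounted Q-learning under a span contraction, and show that scalar step-sizes change its target. A synchronous soft RVI algorithm is analyzed in [15] under a minorization condition. For general multichain MDPs, Yu and Heidt [16] give convergent hierarchical algorithms that require the transition graph. The algorithm studied here uses no knowledge of the model.

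The proof replaces the weighted $p$-norm of [4] by the gap between a weighted log-sum-exp and a weighted mean. As in [4], the weights cancel the sampling frequencies. This Lyapunov function reduces each relevant recurrent part of the MDP to one number, and a comparison principle then controls the reduced system.

Several ingredients come from earlier work. The decomposition of the MDP and the stopping problem for the gain are classical [17]–[19], and are also used in [16]. The formula for $\zeta$ is a controlled analogue of Rothblum's index theorem [20]. Eigenvectors and deterministic iterations of maps of this type are studied in [21]–[23]. We use upper and lower limits as in [24], a perturbed iterate as in [25], and a moment condition of the kind in [26]. The transfer of boundedness between coupled trajectories follows [8], [9].

The contributions are as follows.

1) For LSE and mellowmax, we extend [4, Theorem 3] to all $\gamma\in[0,1]$ and to dependent sampling, with unchanged step-size conditions. Existence of a fixed point is necessary and sufficient (Corollary 1). The max operator has no such extension (Proposition 2).

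2) We prove (1) in every finite MDP (Theorem 3). We identify exactly the MDPs in which all Robbins–Monro step-sizes work, and exactly the admissible Robbins–Monro power laws in each MDP (Proposition 1).

3) We prove that the softmax policy converges and identify the criterion for which its limit is optimal (Corollaries 2 and 3).

## II. PRELIMINARIES

### A. Notation

We write $\|\cdot\|$ for the $\infty$-norm, $|y|_{\rm sp}=\max_i y(i)-\min_i y(i)$ for the span, $\mathbf 1$ for the all-ones vector, and $1\{\cdot\}$ for an indicator. Inequalities and products of vectors are entrywise. The positive constants $c$ and $C$ may change from line to line.

### B. Markov decision problem

The state and action spaces $\mathcal S$ and $\mathcal A$ are finite. Put $\mathcal I=\mathcal S\times\mathcal A$ and $\mathcal I_s=\{s\}\times\mathcal A$, and let $s(i)$ be the state of the pair $i$. The transition from $i$ to $s'$ has probability $P(s'|i)$, reward $r(i,s')$, and discount $\gamma(i,s')\in[0,1]$. We interpret $1-\gamma(i,s')$ as a termination probability, so discounted, episodic and continuing problems are all included.

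For $\lambda>0$, the two operators are

$$h^\lambda_{\rm lse}(y)=\frac1\lambda\ln\sum_{a\in\mathcal A}e^{\lambda y(a)},\qquad h^\lambda_{\rm mm}(y)=h^\lambda_{\rm lse}(y)-\frac{\ln|\mathcal A|}{\lambda}.$$

Replace $Q$ by $\lambda Q$. Replace $r$ by $\lambda r$ for LSE, and by $\lambda r-\gamma\ln|\mathcal A|$ for mellowmax. Both algorithms then become the algorithm with $h^1_{\rm lse}$. **We use this normalization throughout.** Define

$$R(i)=\sum_{s'}P(s'|i)r(i,s'),\qquad K(s'|i)=\gamma(i,s')P(s'|i),\qquad Kv(i)=\sum_{s'}K(s'|i)v(s').$$

The Bellman operator is

$$F(Q)=R+KH(Q),\qquad H(Q)(s)=\ln\sum_{i\in\mathcal I_s}e^{Q(i)}.\tag{2}$$

It is non-expansive. We also fix a diagonal matrix $D$ with positive entries $d(i)$, and put $w(i)=1/d(i)$.

### C. Basics of end components

A nonempty set $E\subset\mathcal I$, with state set $S(E)=\{s(i):i\in E\}$, is an *end component* [18] if:

- $K(S(E)|i)=1$ for all $i\in E$;
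- the edges $s(i)\to s'$ with $i\in E$ and $K(s'|i)>0$ make $S(E)$ strongly connected.

The union of two end components sharing a state is an end component. Hence the maximal end components (MECs) have disjoint state sets.

The *nodes* are these state sets together with the singletons of all remaining states. The MEC of node $n$, if it has one, is $E_n$. Pairs belonging to a MEC are *internal*, and all other pairs are *exits*. Let $\mathrm{Ex}(n)$ be the set of exits $i$ with $s(i)\in n$. Functions on nodes are also regarded as functions on states.

**Lemma 1.**

1) *There is no nonempty family $\mathcal M$ of nodes in which every node has an exit $i$ with $K(\bigcup\mathcal M\,|\,i)=1$.*

2) *Give each node $n$ a nonempty finite list of options, each a constant or a constant plus $Ku(i)$ with $i\in\mathrm{Ex}(n)$. The equations that set $u(n)$ equal to its largest option have a unique solution. It is nonnegative if all the constants are.*

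*Proof.* Given such a family, its exits define a Markov chain on $\mathcal M$. Take a recurrent class. The chosen exits and the internal pairs of its nodes form an end component containing an exit, which is impossible.

Consequently, every choice of one option per node gives a chain that terminates almost surely. In a finite shortest path problem in which all stationary policies terminate, the Bellman operator is a contraction in a weighted maximum norm [27, Proposition 2.2]. This gives the unique solution, and iteration from zero gives its sign. □

### D. Stochastic approximation

Unless stated otherwise, step-sizes are deterministic and satisfy

$$\alpha_k>0,\qquad\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty.\tag{3}$$

Put $t_k=1+\sum_{l<k}\alpha_l$. Comparison with integrals gives $\sum_k\alpha_k/t_k=\infty$ and $\sum_k\alpha_k/t_k^2<\infty$. We need a stopped form of the Robbins–Siegmund lemma [28].

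**Lemma 2.** *Let $\Psi_k\ge0$, $k\ge m$, be adapted to $(\mathcal F_k)$, with $\Psi_m$ bounded. Let $\tau\ge m$ be a stopping time, and let $\delta_k\ge0$ be deterministic and summable. Suppose that*

$$\mathbb E[\Psi_{k+1}|\mathcal F_k]\le(1+\delta_k-c\alpha_k)\Psi_k+\delta_k\quad\text{on }\{k<\tau\}.$$

*Then $\Psi_k\to0$ almost surely on $\{\tau=\infty\}$. Moreover, for all $\epsilon>0$,*

$$\mathbb E\sum_{m\le k<\tau}\alpha_k\Psi_k+\epsilon\,\mathbb P\Big(\sup_{m\le k\le\tau}\Psi_k>\epsilon\Big)\le C\Big(\mathbb E\Psi_m+\sum_{k\ge m}\delta_k\Big),$$

*where $C$ depends only on $c$ and $\sum_k\delta_k$.*

*Proof.* The process

$$(\Psi_k+1)\prod_{l\ge k}(1+\delta_l)-1+c\sum_{m\le l<k}\alpha_l\Psi_l,$$

stopped at $\tau$, is a nonnegative supermartingale. Taking expectations and using the maximal inequality gives the bound. On $\{\tau=\infty\}$, the convergence theorem shows that $\Psi_k$ converges and $\sum_k\alpha_k\Psi_k<\infty$. The limit is therefore zero. □

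### E. Definitions and lemmas

The next lemma is a nonlinear Perron–Frobenius statement of the kind proved in [21]. We include the usual vanishing-discount proof.

**Lemma 3.** *For each MEC $E_n$ there are $\rho_n\in\mathbb R$, $q\in\mathbb R^{E_n}$ and a function $v$ on the states of $n$ such that*

$$q(i)=R(i)-\rho_nw(i)+Kv(i),\qquad v(s)=\ln\sum_{i\in E_n\cap\mathcal I_s}e^{q(i)}.\tag{4}$$

*Proof.* For $\epsilon>0$, the contraction theorem gives a solution of $(1+\epsilon w)q_\epsilon=R+Kv_\epsilon$ on $E_n$, with $v_\epsilon$ defined from $q_\epsilon$ as in (4). Taking norms gives $\epsilon\|q_\epsilon\|\le C$. Thus $v_\epsilon(s(i))\ge q_\epsilon(i)\ge Kv_\epsilon(i)-C$.

The nonnegative function $u=v_\epsilon-\min v_\epsilon$ therefore satisfies $K(s'|i)u(s')\le u(s(i))+C$. Starting at a zero of $u$ and using strong connectivity bounds $u$ uniformly in $\epsilon$. Hence $q_\epsilon-\min v_\epsilon$ and $\epsilon\min v_\epsilon$ are bounded. Their limits along a subsequence $\epsilon\to0$ solve (4). □

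Fix one solution for each MEC, and put $\pi(i)=e^{q(i)-v(s(i))}$. The matrix with entries $K(s(j)|i)\pi(j)$ is stochastic and irreducible on $E_n$. Let $\mu>0$ be its invariant measure, scaled so that $\nu=\mu w$ is a probability vector on $E_n$. With $\mu(s)=\sum_{i\in E_n}\mu(i)K(s|i)$, we have $\mu(i)=\mu(s(i))\pi(i)$.

The *gain* $g$ is defined by

$$g(n)=\max\Big\{\rho_n,\ \max_{i\in\mathrm{Ex}(n)}Kg(i)\Big\},\tag{5}$$

where $\rho_n=-\infty$ if $n$ has no MEC. Call $n$ *critical* if $g(n)=\rho_n$, and let $\chi(n)$ be the indicator of this property. Put $\mathrm{Ex}_1(n)=\{i\in\mathrm{Ex}(n):Kg(i)=g(n)\}$. Call $n$ *final* if $\mathrm{Ex}_1(n)$ is empty. Final nodes are critical.

The *index* $z$ is defined by

$$z(n)=0\ \text{ if $n$ is final},\qquad z(n)=\chi(n)+\max_{i\in\mathrm{Ex}_1(n)}Kz(i)\ \text{ otherwise}.\tag{6}$$

Let $\mathrm{Ex}_2(n)$ be the set of maximizers in (6), taken to be empty if $n$ is final. By Lemma 1, $g$ and $z$ are well defined, and $z(n)\ge1$ at critical nodes that are not final. In words, $z$ is the largest expected number of exits taken from critical nodes without losing gain. Set

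$$\eta=Kg,\qquad\zeta=Kz,\qquad b(t)=t\eta+(\ln t)\zeta\quad(t\ge1).$$

To subtract $b(t)$ from the dynamics, define

$$\omega_t(i)=e^{t(\eta(i)-g(s(i)))}\,t^{\zeta(i)-z(s(i))},\qquad H_t(X)(s)=\ln\sum_{i\in\mathcal I_s}\omega_t(i)e^{X(i)}.$$

For $Q=b(t)+X$, substitution gives

$$H(Q)=tg+(\ln t)z+H_t(X),\qquad F(Q)-Q=R+KH_t(X)-X.\tag{7}$$

Call a pair *active* if it is internal, or belongs to $\mathrm{Ex}_2(n)$ for a noncritical $n$. Every state has an active pair. Active pairs satisfy $\eta(i)=g(s(i))$ and $\zeta(i)=z(s(i))$, so $\omega_t(i)=1$. By (5) and (6),

$$t^{\chi(n)}\omega_t(i)\to1\{i\in\mathrm{Ex}_2(n)\}\qquad(i\in\mathrm{Ex}(n),\ t\to\infty),\tag{8}$$

and the decay is exponential for $i\notin\mathrm{Ex}_1(n)$. In particular, $\omega_t$ tends to the indicator of the active pairs, and $H_t$ is bounded on bounded sets uniformly in $t$.

**Example 1.** Take one state, two actions and zero rewards. The first action never terminates, and the second terminates with probability $\epsilon>0$. Then $g=0$ and $z=1+(1-\epsilon)z$, so $z=1/\epsilon$. Thus the logarithmic term can be the leading term, and its coefficient need not be an integer.

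## III. STABILITY OF NONLINEAR ODE MODELS WITHOUT CONTRACTION

This section studies the model

$$\frac{d}{dt}\bar Q_t=D(F(\bar Q_t)-\bar Q_t)\tag{9}$$

and its noisy discretizations. We begin inside one MEC. For $Y\in\mathbb R^{E_n}$, define

$$V_Y(s)=\ln\sum_{i\in E_n\cap\mathcal I_s}\pi(i)e^{Y(i)},\qquad\phi(Y)=D(KV_Y-Y),$$

$$L_n(Y)=\ln\sum_{i\in E_n}\nu(i)e^{Y(i)}-\nu^TY.$$

Here $D$ and $K$ are restricted to $E_n$. The field $\phi$ describes (9) on $E_n$, after deleting the exits and subtracting $q+\rho_nt\mathbf 1$.

**Lemma 4.** *The Hessian of $L_n$ is bounded. For each $B$ there are $c,C>0$ such that, whenever $|Y|_{\rm sp}\le B$:*

1) *$c|Y|_{\rm sp}^2\le L_n(Y)\le C|Y|_{\rm sp}^2$ and $\|\nabla L_n(Y)\|\le C|Y|_{\rm sp}$;*

2) *$0\le\nu^T\phi(Y)\le C|Y|_{\rm sp}^2$;*

3) *$\nabla L_n(Y)^T\phi(Y)\le-c|Y|_{\rm sp}^2$.*

*Proof.* Adding a constant to $Y$ changes none of these quantities, so assume $0\le Y\le B\mathbf 1$. The Hessian is the covariance matrix of a random basis vector and is bounded. The gradient vanishes at constant vectors, which gives its bound.

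For a positive probability vector $\beta$ and $\bar y=\ln\sum_i\beta_ie^{y_i}$,

$$\bar y-\sum_i\beta_iy_i=\sum_i\beta_i\big(e^{y_i-\bar y}-1-(y_i-\bar y)\big).\tag{10}$$

If $|y|_{\rm sp}\le B$, this lies between two positive multiples of $\sum_i\beta_i(y_i-\bar y)^2$. Taking $\beta=\nu$ proves 1). Invariance of $\mu$ gives

$$\nu^T\phi(Y)=\sum_s\mu(s)\Big(V_Y(s)-\sum_{i\in E_n\cap\mathcal I_s}\pi(i)Y(i)\Big).$$

By (10), this is comparable to $S_1=\sum_i\mu(i)(Y(i)-V_Y(s(i)))^2$, which proves 2).

For $x,y\ge0$, we have $e^y(x-y)\le e^x-e^y-\frac12(x-y)^2$. Take $x=V_Y(s')$ and $y=Y(i)$, and sum with weights $\mu(i)K(s'|i)$. The exponential terms on the right cancel, because $\sum_s\mu(s)e^{V_Y(s)}=\sum_i\mu(i)e^{Y(i)}$. Therefore

$$\sum_i\nu(i)e^{Y(i)}\phi(Y)(i)\le-\tfrac12S_2,\qquad S_2=\sum_{i,s'}\mu(i)K(s'|i)(V_Y(s')-Y(i))^2.$$

It follows that $\nabla L_n(Y)^T\phi(Y)\le-c(S_1+S_2)$. By strong connectivity, any difference $Y(i)-Y(j)$ is a sum of boundedly many of the differences appearing in $S_1$ and $S_2$. Cauchy–Schwarz gives $S_1+S_2\ge c|Y|_{\rm sp}^2$. □

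Next we collapse each critical MEC to one coordinate. Let $\mathcal C$ be the set of critical nodes, and $\mathcal T$ the set of pairs outside their MECs. For $X\in\mathbb R^{\mathcal I}$, put

$$Y_n=(X-q)|_{E_n},\qquad\theta(X)=\sum_{n\in\mathcal C}|Y_n|_{\rm sp}.$$

The *reduced vector* $x$ of $X$ has coordinates $x(i)=X(i)$ for $i\in\mathcal T$, and $x(n)=\nu^TY_n$ for $n\in\mathcal C$. Let $\mathcal J_0$ be the set of final nodes, and let $\mathcal J_1=(\mathcal T\cup\mathcal C)\setminus\mathcal J_0$.

Define $W_x(s)=v(s)+x(n)$ if $s\in n\in\mathcal C$. At other states, define $W_x(s)=\ln\sum_i e^{x(i)}$, with the sum over the active pairs at $s$. For indices in $\mathcal J_1$, set

$$\begin{aligned}G_i(x)&=R(i)-w(i)\eta(i)+KW_x(i),\\ G_n(x)&=\ln\Big(\frac1{z(n)}\sum_{i\in\mathrm{Ex}_2(n)}\mu(s(i))e^{x(i)-v(s(i))}\Big).\end{aligned}\tag{11}$$

Each $G_j$ is smooth, convex, nondecreasing and non-expansive. Relations between $x$ and $G(x)$ are always understood on $\mathcal J_1$.

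**Lemma 5.**

1) *If $x\le G(x)$, $y\ge G(y)$, and $x=y$ on $\mathcal J_0$, then $x\le y$.*

2) *There are $x^-\le x^+$, both zero on $\mathcal J_0$, such that $x^-<G(x^-)$ and $G(x^+)<x^+$.*

*Proof.* Let $M(x)$ be the $\mathcal J_1\times\mathcal J_1$ block of the Jacobian of $G$. It is substochastic. We first show that its spectral radius is below one.

Otherwise it is stochastic on a nonempty set $\mathcal U\subset\mathcal J_1$. A node $n\in\mathcal U$ has $\mathrm{Ex}_2(n)\subset\mathcal U$, so $\mathcal U$ contains a pair. Let $Z$ be the set of $K$-successors of the pairs in $\mathcal U$. Each such pair has $K(Z|i)=1$. Consider a node $n$ meeting $Z$.

- If $n$ is critical, then $n\in\mathcal U$.
- If $n$ is noncritical, all active pairs at states of $n\cap Z$ belong to $\mathcal U$. Following internal pairs gives $n\subset Z$.

In both cases $\emptyset\ne\mathrm{Ex}_2(n)\subset\mathcal U$. The family of nodes meeting $Z$ contradicts Lemma 1.

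For 1), convexity gives $x-y\le M(x)(x-y)$ on $\mathcal J_1$. Iterating this inequality yields $x\le y$.

For 2), put $x^-=(I-M(0))^{-1}(G(0)-\mathbf 1)$ on $\mathcal J_1$. Convexity gives $G(x^-)\ge G(0)+M(0)x^-=x^-+\mathbf 1$.

To construct $x^+$, use Lemma 1 to find $N\ge0$ with $N(n)\ge1+KN(i)$ for all $i\in\mathrm{Ex}(n)$. Extend $v$ by zero outside the MECs, and put $W=v+\Lambda N$ with $\Lambda>0$. Choose $\epsilon>0$ such that $2\epsilon\le w(i)(g(n)-\rho_n)$ for all internal pairs $i$ of noncritical nodes $n$. On $\mathcal J_1$, define

$$x^+(i)=R(i)-w(i)\eta(i)+KW(i)+\epsilon,\qquad x^+(n)=\Lambda N(n).$$

By (4), an internal pair of a noncritical node $n$ has $x^+(i)\le q(i)+\Lambda N(n)-\epsilon$. An exit of any node $n$ has $x^+(i)\le C+\Lambda N(n)-\Lambda$, with $C$ independent of $\Lambda$. At a state of a noncritical node, it follows that

$$e^{W_{x^+}(s)-W(s)}\le e^{-\epsilon}+Ce^{-\Lambda}\le1$$

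for large $\Lambda$. At critical nodes, $W_{x^+}\le W$ holds by definition. Thus $G_i(x^+)\le x^+(i)-\epsilon$. Also $G_n(x^+)\le x^+(n)+C-\Lambda<x^+(n)$ for large $\Lambda$. Part 1) gives $x^-\le x^+$. □

Let $\mathcal L$ be the closed set of vectors $X$ with $\theta(X)=0$ whose reduced vector satisfies $x=G(x)$. By Lemma 5, a point of $\mathcal L$ is determined by one number per final node.

Now consider $Q_{k+1}=T_k(Q_k)$, where

$$T_k(Q)=Q+\alpha_k\{D_k(F(Q)-Q)+\varepsilon_k(Q)\}.\tag{12}$$

The random diagonal matrix $D_k$ and the random continuous map $\varepsilon_k$ are $\mathcal F_{k+1}$-measurable.

**Assumption 1.**

1) For some deterministic $k_0$, every realization of $T_k$ with $k\ge k_0$ is non-expansive.

2) The $D_k$ are uniformly bounded, and $\|\mathbb E[D_{k+l}|\mathcal F_k]-D\|\le\varrho_l$ for a deterministic summable sequence $(\varrho_l)_{l\ge0}$.

3) $\mathbb E[\varepsilon_k(Q)|\mathcal F_k]=0$ for bounded $\mathcal F_k$-measurable $Q$.

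4) There is a deterministic nondecreasing sequence $1\le\sigma_k=O(t_k)$ with the following property. For each $B$ there is $C$ such that $\|Q-b(t_k)\|\le B$ implies $\|\varepsilon_k(Q)\|\le C\sigma_k$, and $|\varepsilon_k(Q)(i)|\le C$ for internal $i$.

5) The step-sizes satisfy (3), and for some integer $p\ge1$,

$$\sum_k\alpha_k^{1+p}\sigma_k^{2p}<\infty.\tag{13}$$

**Theorem 1.** *Under Assumption 1, for every starting time and initial vector, $Q_k-b(t_k)$ converges almost surely to a point of $\mathcal L$.*

*Proof.* Write $X_k=Q_k-b(t_k)$. Fix $B$, and take $m\ge k_0$ so large that $\alpha_k\max(1,\|D\|)\le1$ for $k\ge m$. In Steps 1–4 we consider a trajectory from time $m$ with $\mathcal F_m$-measurable initial value and $\|X_m\|\le B$. Let $\tau$ be the first $k\ge m$ with $\|X_k\|>B$.

All recursions below are for $m\le k<\tau$. The bounds expressed by $O(\cdot)$ and $o(\cdot)$ are deterministic. They may depend on $B$, but not on $m$ or the trajectory.

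*Step 1: removing the dependence in the sampling.* Put

$$a_k=\alpha_k+\sum_{l\ge0}\varrho_l(\alpha_{k+l}+\alpha_{k+l+1}).$$

The triangle inequality in $\ell^2$ gives $\sum_ka_k^2<\infty$. Condition (13) gives $\alpha_k\sigma_k\to0$. Since $\sigma_k$ is nondecreasing, also $a_k\sigma_k\to0$. Define

$$A_k=\sum_{l\ge k}\alpha_l\,\mathbb E[D_l-D|\mathcal F_k],\qquad M_k=\alpha_k(D_k-D)+A_{k+1}-A_k.\tag{14}$$

The diagonal matrices $A_k$, $A_{k+1}$ and $M_k$ are $O(a_k)$, and $\mathbb E[M_k|\mathcal F_k]=0$.

Let $y_k=F(Q_k)-Q_k$, which is bounded by (7). The increment $Q_{k+1}-Q_k$ is $O(\alpha_k\sigma_k)$, and it is $O(\alpha_k)$ on internal pairs. In particular, $X_k$ and $y_k$ remain bounded at $k=\tau$, and $y_{k+1}-y_k=O(\alpha_k\sigma_k)$.

On a critical MEC there is a better bound. If $i\in E_n$ and $n\in\mathcal C$, then $F(Q)(i)$ depends only on pairs at states of $n$. By (8), its derivatives with respect to exit coordinates are $O(1/t_k)$ along the segment from $Q_k$ to $Q_{k+1}$. Hence

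$$y_{k+1}(i)-y_k(i)=O(\alpha_k+\alpha_k\sigma_k/t_k)=O(\alpha_k).$$

Set $\hat X_k=X_k+A_ky_k$, so that $\hat X_k-X_k=O(a_k)$ up to and including time $\tau$. We have $b(t_{k+1})-b(t_k)=\alpha_k(\eta+\zeta/t_k)+O(\alpha_k^2)$. Equations (7), (12) and (14) now give

$$\hat X_{k+1}=\hat X_k+\alpha_k\big\{D(R-w\eta+KH_{t_k}(\hat X_k)-\hat X_k)-\zeta/t_k\big\}+\xi_k+\mathrm{rem}_k.\tag{15}$$

Here $\xi_k=\alpha_k\varepsilon_k(Q_k)+M_ky_k$ is a martingale difference, and $\mathrm{rem}_k=A_{k+1}(y_{k+1}-y_k)+O(\alpha_ka_k)$. Their sizes are:

- on critical MECs, $\xi_k=O(a_k)$ and $\mathrm{rem}_k=O(a_k^2)$;
- on $\mathcal T$, $\xi_k=O(\alpha_k\sigma_k+a_k)$ and $\mathrm{rem}_k=o(\alpha_k)$.

From now on, $Y_{n,k}$, $\theta_k$ and the reduced vector $x_k$ are those of $\hat X_k$.

*Step 2: controlling the noise.* For $s\in n\in\mathcal C$, we have $H_{t_k}(\hat X_k)(s)=v(s)+V_{Y_{n,k}}(s)+\kappa_k(s)$, where

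$$\kappa_k(s)=\ln\Big(1+\sum_{i\in\mathrm{Ex}(n)\cap\mathcal I_s}\omega_{t_k}(i)e^{\hat X_k(i)-v(s)-V_{Y_{n,k}}(s)}\Big)=O(1/t_k).$$

At final nodes, $\kappa_k=O(1/t_k^2)$. Since $\eta=\rho_n$ on $E_n$, equations (4) and (15) give

$$Y_{n,k+1}=Y_{n,k}+\alpha_k\{\phi(Y_{n,k})+DK\kappa_k-z(n)\mathbf 1/t_k\}+\xi_k+O(a_k^2).\tag{16}$$

By Taylor's formula and Lemma 4, the conditional mean increment of $L_n(Y_{n,k})$ is at most

$$-c\alpha_k|Y_{n,k}|_{\rm sp}^2+C\alpha_k|Y_{n,k}|_{\rm sp}/t_k+Ca_k^2.$$

Young's inequality bounds this by $-c\alpha_kL_n(Y_{n,k})+C(\alpha_k/t_k^2+a_k^2)$.

For $i\in\mathcal T$, define $u_m(i)=0$ and $u_{k+1}(i)=(1-\alpha_kd(i))u_k(i)+\xi_k(i)$. In the binomial expansion of $u_{k+1}(i)^{2p}$, the term linear in $\xi_k(i)$ has conditional mean zero. Suppressing $i$, we obtain

$$\begin{aligned}\mathbb E[u_{k+1}^{2p}|\mathcal F_k]&\le(1-\alpha_kd)u_k^{2p}+C(\alpha_k^2\sigma_k^2+a_k^2)u_k^{2p-2}+C(\alpha_k\sigma_k+a_k)^{2p}\\&\le(1-\alpha_kd/2+Ca_k^2)u_k^{2p}+C(\alpha_k^{1+p}\sigma_k^{2p}+a_k^2),\end{aligned}$$

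again by Young's inequality. Lemma 2 therefore applies to

$$\Psi_k=\sum_{n\in\mathcal C}L_n(Y_{n,k})+\sum_{i\in\mathcal T}u_k(i)^{2p},\qquad\delta_k=C\big(a_k^2+\alpha_k/t_k^2+\alpha_k^{1+p}\sigma_k^{2p}\big).$$

Lemma 4 gives $\theta_k^2\le C\Psi_k$, including at time $\tau$.

Multiplying (16) by $\nu^T$ and using Lemma 4 yields

$$x_{k+1}(n)-x_k(n)=\alpha_k\Big(\sum_{s\in n}\mu(s)\kappa_k(s)-\frac{z(n)}{t_k}\Big)+\nu^T\xi_k+O(\alpha_k\Psi_k+a_k^2).\tag{17}$$

Set $u_m(n)=0$. At a final node, let the increment of $u_k(n)$ be the whole right side of (17). At any other critical node, let it be the last two terms. In both cases it equals $\nu^T\xi_k+O(\alpha_k\Psi_k+\delta_k)$.

Lemma 2, together with the convergence theorem and Doob's inequality for $L^2$ martingales, gives two conclusions.

- **(a)** Almost surely on $\{\tau=\infty\}$, $\theta_k\to0$, the vector $u_k$ converges, and $u_k(i)\to0$ for $i\in\mathcal T$.
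- **(b)** For trajectories started with $\theta(X_m)=0$, we have $\Psi_m=O(a_m^2)$. Hence $\sup_{m\le k\le\tau}(\theta_k+\|u_k\|)\to0$ in probability as $m\to\infty$.

*Step 3: the reduced recursion.* By (8), $H_{t_k}(\hat X_k)=W_{x_k}+O(\theta_k)+o(1)$. At a critical node that is not final, (8) also gives

$$t_k\sum_{s\in n}\mu(s)\kappa_k(s)=z(n)e^{G_n(x_k)-x_k(n)}+O(\theta_k)+o(1).$$

Put $\tilde x_k=x_k-u_k$. This vector is constant on $\mathcal J_0$. For $j\in\mathcal J_1$, equations (15) and (17) become

$$\tilde x_{k+1}(j)=\tilde x_k(j)+\beta_k(j)\big\{\psi_j(G_j(x_k)-x_k(j))+\mathrm{err}_k(j)\big\}.\tag{18}$$

For a pair $j$, $\psi_j(y)=y$ and $\beta_k(j)=\alpha_kd(j)$. For a node $j$, $\psi_j(y)=e^y-1$ and $\beta_k(j)=\alpha_kz(j)/t_k$. In both cases $\psi_j$ is strictly increasing, $\psi_j(0)=0$, $\beta_k(j)\to0$, and $\sum_k\beta_k(j)=\infty$. Furthermore,

$$|\mathrm{err}_k(j)|\le C\theta_k+\max_{i\in\mathcal T}|u_k(i)|+o(1).$$

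*Step 4: bounded trajectories converge.* Fix a path with $\tau=\infty$ on which (a) holds. Let $\bar x=\limsup x_k$ and $\underline x=\liminf x_k$, coordinatewise. They agree on $\mathcal J_0$.

Suppose that $\bar x(j)=G_j(\bar x)+4\epsilon$ for some $j\in\mathcal J_1$ and $\epsilon>0$. Put $\ell_k=\tilde x_k(j)+\lim_l u_l(j)$. For large $k$,

$$|\ell_k-x_k(j)|\le\epsilon/2,\qquad G_j(x_k)\le G_j(\bar x)+\epsilon/2.$$

Whenever also $\ell_k\ge\bar x(j)-2\epsilon$, we have $G_j(x_k)-x_k(j)\le-\epsilon$. Since $\mathrm{err}_k(j)\to0$, equation (18) then gives $\ell_{k+1}\le\ell_k-c\beta_k(j)$ for large $k$. The increments of $\ell_k$ tend to zero and $\sum_k\beta_k(j)=\infty$. It follows that $\limsup\ell_k\le\bar x(j)-2\epsilon$, a contradiction.

Thus $\bar x\le G(\bar x)$. Reversing the inequalities gives $\underline x\ge G(\underline x)$. Lemma 5 now shows that $\bar x=\underline x$, and this vector solves $x=G(x)$. Since $\theta_k\to0$, both $\hat X_k$ and $X_k$ converge to a point of $\mathcal L$.

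*Step 5: all trajectories are bounded.* Take $x^\pm$ from Lemma 5, and choose $\epsilon>0$ such that both strict inequalities there have margin at least $4\epsilon$. Choose $B$ so that $\|X\|\le B-1$ whenever $\theta(X)\le1$ and the reduced vector of $X$ lies between $x^--2\epsilon\mathbf 1$ and $x^++2\epsilon\mathbf 1$.

Start an auxiliary trajectory at time $m$, driven by the same maps $T_k$, with $\theta(X_m)=0$ and reduced vector $x^-$. By (b), the following bounds hold with probability tending to one as $m\to\infty$:

- $\theta_k\le1$ and $\|u_k\|\le\epsilon$ for $m\le k\le\tau$;
- $\|\mathrm{err}_k\|\le1-e^{-\epsilon}$ and $\|\tilde x_{k+1}-\tilde x_k\|\le\epsilon$ for $m\le k<\tau$.

On this event, we claim that

$$x^--\epsilon\mathbf 1\le\tilde x_k\le x^++\epsilon\mathbf 1\qquad(m\le k\le\tau).$$

This holds at $k=m$ for large $m$, and the coordinates in $\mathcal J_0$ do not move. Suppose that it holds at $k<\tau$, and let $j\in\mathcal J_1$. If $\tilde x_k(j)\le x^+(j)$, the increment bound preserves the upper inequality. Otherwise,

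$$G_j(x_k)-x_k(j)\le G_j(x^+)+2\epsilon-x^+(j)+\epsilon\le-\epsilon,$$

so by (18) this coordinate does not increase. The lower inequality is symmetric, and the claim follows.

If $\tau$ were finite, the claim would give $\|\hat X_\tau\|\le B-1$. For large $m$ this implies $\|X_\tau\|\le B$, a contradiction. Hence the auxiliary trajectory has $\tau=\infty$ with probability tending to one.

By non-expansiveness, its distance from the original trajectory does not increase after time $m$. Letting $m\to\infty$ shows that the original $X_k$ is almost surely bounded. Finally, fix $m$ and apply Step 4 on $\{\|X_m\|\le B\}$ for every integer $B$. □

The deterministic consequence below is used twice in Section IV.

**Theorem 2.** *Suppose that (3) holds and*

$$\sum_k\|Q_{k+1}-Q_k-\alpha_kD(F(Q_k)-Q_k)\|<\infty.$$

*Then $Q_k-b(t_k)$ converges to a point of $\mathcal L$. So does $\bar Q_t-b(t)$ for every solution of (9).*

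*Proof.* The map $Q\mapsto Q+\alpha_kD(F(Q)-Q)$ is non-expansive once $\alpha_k\|D\|\le1$. Theorem 1 applies to these maps with $D_k=D$, $\varepsilon_k=0$ and $\sigma_k=1$. For large $m$, their trajectory from $Q_m$ stays within the $m$-th tail of the displayed sum from the given sequence. Hence $Q_k-b(t_k)$ is Cauchy, and its limit lies in the closed set $\mathcal L$.

For (9), the bound $\|F(Q)\|\le\|Q\|+C$ bounds the upper right derivative of $\|\bar Q_t\|$ by a constant. Thus $\bar Q_t$ and its derivative are $O(1+t)$. Take $\alpha_k=1/(k+1)$. The Euler errors of $\bar Q_{t_k}$ are $O(\alpha_k^2t_k)$, which is summable. The variation between grid points is $O(\alpha_kt_k)$, which tends to zero. □

## IV. CONVERGENCE OF SMOOTH Q-LEARNING

We now apply these results to the algorithm of [4].

**Algorithm 1** (smooth Q-learning). Choose $Q_0$. For $k=0,1,\dots$:

1. Observe a pair $i_k$, a next state $s'_k$, and the values $r_k=r(i_k,s'_k)$ and $\gamma_k=\gamma(i_k,s'_k)$.
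2. Set $Q_{k+1}(i_k)=Q_k(i_k)+\alpha_k\{r_k+\gamma_kH(Q_k)(s'_k)-Q_k(i_k)\}$, and keep the other entries.

Let $\mathcal F_k$ be the history before sample $k$.

**Assumption 2.** Given $\mathcal F_k$ and $i_k$, the state $s'_k$ has law $P(\cdot|i_k)$. There are a probability vector $d>0$ and a deterministic summable sequence $(\varrho_l)$ such that

$$|\mathbb P(i_{k+l}=i|\mathcal F_k)-d(i)|\le\varrho_l\qquad(k,l\ge0,\ i\in\mathcal I).$$

The independent sampling of [4] is the case $\varrho_l=0$. Irreducible aperiodic Markovian sampling of the pairs also qualifies. An example available in any MDP is a trajectory under a fixed full-support policy, restarted from a full-support distribution with a fixed positive probability after each step.

Compute $g$ and $z$ using this $d$, and define

$$\Delta_g=\max_{P(s'|i)>0}|\gamma(i,s')g(s')-\eta(i)|,\qquad\Delta_z=\max_{P(s'|i)>0}|\gamma(i,s')z(s')-\zeta(i)|,$$

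$$\sigma_k=1+\Delta_gt_k+\Delta_z\ln t_k.\tag{19}$$

### A. Convergence under the mellowmax and LSE operators

**Theorem 3.** *Consider Algorithm 1 with the LSE or mellowmax operator in any finite MDP. Suppose that Assumption 2 and (3) hold, and that (13) holds for some integer $p\ge1$ with $\sigma_k$ given by (19). Then*

$$Q_k-t_k\eta-(\ln t_k)\zeta$$

*converges almost surely to a point of $\mathcal L$. The step-size conditions hold in each of these cases:*

1) *$\Delta_g=\Delta_z=0$, and $(\alpha_k)$ is any sequence satisfying (3);*

2) *$\Delta_g=0$, and $\alpha_k=(k+1)^{-a}$ with $1/2<a\le1$;*

3) *the MDP is arbitrary, and $\alpha_k=(k+1)^{-a}$ with $2/3<a\le1$.*

*Proof.* The update has the form (12). The matrix $D_k$ is the coordinate projection onto $i_k$, and

$$\varepsilon_k(Q)(i)=1\{i=i_k\}\{r_k+\gamma_kH(Q)(s'_k)-F(Q)(i)\}.$$

For $\alpha_k\le1$, the updated entry is a convex combination of non-expansive functions of $Q$. This gives item 1) of Assumption 1. Items 2) and 3) follow from Assumption 2.

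For $Q=b(t_k)+X$ with $X$ bounded, (7) gives

$$\varepsilon_k(Q)(i)=1\{i=i_k\}\big\{t_k(\gamma_kg(s'_k)-\eta(i))+(\ln t_k)(\gamma_kz(s'_k)-\zeta(i))\big\}+O(1).\tag{20}$$

If $i_k$ is internal, then $\gamma_k=1$ and $s'_k$ lies in the same node, so the expression in braces vanishes. This proves item 4), and Theorem 1 applies.

In cases 1) and 2), and whenever $a=1$, take $p=1$. If $2/3<a<1$, the terms in (13) are $O(k^{-a+p(2-3a)})$, which is summable for large $p$. □

For example, suppose that $\gamma\equiv1$ and the MDP is weakly communicating. It has one MEC, and that MEC has no exits. Then $g\equiv\rho$ and $z\equiv0$, so $Q_k-\rho t_k\mathbf 1$ converges under (3) alone.

The next corollary contains the LSE and mellowmax cases of [4, Theorem 3].

**Corollary 1.** *Assume only (3) and Assumption 2. The following are equivalent:*

1) *$F$ has a fixed point;*

2) *$g=0$ and $z=0$;*

3) *$Q_k$ converges almost surely to a fixed point of $F$;*

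4) *$Q_k$ converges with positive probability.*

*Proof.* We first show that, almost surely, any limit of $Q_k$ is a fixed point. By (14), Assumption 2 and $L^2$ martingale convergence, the series

$$\sum_k\alpha_k\big(1\{(i_k,s'_k)=(i,s')\}-d(i)P(s'|i)\big)$$

converges almost surely for every $(i,s')$. If $Q_k\to Q_\infty$, summing the updates and dividing by $t_k$ therefore gives $D(F(Q_\infty)-Q_\infty)=0$. In particular, 4) implies 1).

A fixed point is a constant solution of (9), so Theorem 2 forces $\eta=\zeta=0$. Evaluating at an active pair of each state gives 2). Case 1) of Theorem 3 shows that 2) implies 3), and 3) implies 4). □

The policy converges even when the values diverge. To state what it optimizes, take a stationary randomized policy $\varpi$, and write $\varpi(s,a)=\varpi(a|s)$. For each nonterminal recurrent class $U$ of $\varpi$, let $m_U$ be its stationary distribution on pairs. Define

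$$J^\varpi(s)=\sum_U\mathbb P_s^\varpi(\text{enter }U)\,\frac{\sum_im_U(i)(R(i)-\ln\varpi(i))}{\sum_im_U(i)w(i)}.$$

This is the long-run entropy-regularized reward rate when pair $i$ takes time $w(i)$, with rate zero after termination.

**Corollary 2.** *Under the assumptions of Theorem 3, the policies $\pi_k(a|s)\propto e^{Q_k(s,a)}$ converge almost surely. Their limit $\pi_\infty$ is supported exactly on the active pairs, and*

$$J^{\pi_\infty}(s)=g(s)=\max_\varpi J^\varpi(s)\qquad\text{for every }s.$$

*Proof.* At each state, $\pi_k(i)$ is proportional to $\omega_{t_k}(i)e^{X_k(i)}$. Theorem 3 and (8) give convergence and the stated support. The limit of $X_k$ lies in $\mathcal L$, so $\pi_\infty=\pi$ on critical MECs.

For any $\varpi$, the support of $m_U$ is an end component and lies in some $E_n$. By (4), stationarity and nonnegativity of relative entropy,

$$\sum_im_U(i)\big(R(i)-\rho_nw(i)-\ln\varpi(i)\big)=\sum_im_U(i)\ln\frac{\pi(i)}{\varpi(i)}\le0.$$

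The rate of $U$ is thus at most $\rho_n\le g(n)$. By (5), the value of $g$ along the chain, set to zero after termination, is a bounded supermartingale. Hence $J^\varpi\le g$.

Under $\pi_\infty$, this process is a martingale. All internal pairs have positive probability, so each recurrent class is a whole MEC. That MEC is critical, because every noncritical node has an active exit. There $\pi_\infty=\pi$, so all the inequalities are equalities. □

The policies $\pi_k$ have full support, and their own long-run rates need not converge to $g$. However, inactive actions have probabilities bounded by a negative power of $t_k$. Deleting actions of probability below $1/\ln t_k$ eventually leaves exactly the active ones. The rates of the renormalized policies converge to $g$, since $J$ is continuous among policies with a fixed support.

Nonuniform sampling changes the criterion through $w$, which is the effect found for the max operator in [14]. Visit-count step-sizes remove it. Let $N_k(i)$ and $N_k(i,s')$ count the occurrences of $i$ and $(i,s')$ up to and including sample $k$.

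**Corollary 3.** *Use the step-size $1/N_k(i_k)$ in Algorithm 1. Suppose that the data satisfy*

$$N_k(i,s')=kf(i)P(s'|i)+O(k^{1-\epsilon})$$

*for some $f>0$ and $\epsilon\in(0,1)$, as they do almost surely under Assumption 2. Compute $\eta$ and $\zeta$ with $w\equiv1$. Then*

$$Q_k-(\ln k)\eta-(\ln\ln k)\zeta$$

*converges, and the conclusions of Corollary 2 hold with $w\equiv1$. In the original units, the average reward of $\pi_\infty$ is within $\ln|\mathcal A|/\lambda$ of the optimum from every state.*

*Proof.* Under Assumption 2, the frequency condition follows from the decomposition (14) with all $\alpha_k=1$, and Azuma's inequality.

Choose an integer $\beta\ge2/\epsilon$. For $m\ge1$, put $k_m=m^\beta$ and $\alpha'_m=\ln(k_{m+1}/k_m)$. These step-sizes satisfy (3). In the block $k_m\le k<k_{m+1}$, we have $N_k(i)=k_mf(i)(1+O(1/m))$. The transition $(i,s')$ occurs

$$k_m\{f(i)P(s'|i)\alpha'_m+O(m^{-2})\}$$

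times in the block. The total step-size spent on it is therefore $P(s'|i)\alpha'_m+O(m^{-2})$.

Each update increases $\|Q_k\|$ by at most a constant times its step-size. Thus $\|Q_k\|=O(\ln m)$ and $\|Q_k-Q_{k_m}\|=O(m^{-1}\ln m)$ in the block. Evaluating all its increments at $Q_{k_m}$ gives

$$Q_{k_{m+1}}=Q_{k_m}+\alpha'_m(F(Q_{k_m})-Q_{k_m})+O(m^{-2}\ln m).$$

By Theorem 2 with $D=I$, $Q_k-b(1+\ln k)$ converges to a point of $\mathcal L$. This gives the expansion, and the proof of Corollary 2 applies. Finally, the contribution of the regularizer to the rate of any policy lies in one fixed interval of length $\ln|\mathcal A|/\lambda$. □

### B. Sharpness

**Proposition 1.** *Suppose that the pairs are sampled independently from $d$.*

1) *If $\Delta_g+\Delta_z>0$, then $Q_k-b(t_k)$ is almost surely unbounded for some step-sizes satisfying (3).*

2) *If $\Delta_g>0$, it is almost surely unbounded for $\alpha_k=(k+1)^{-a}$ with $1/2<a\le2/3$.*

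*Proof.* Choose $i$ attaining $\Delta_g$ if $\Delta_g>0$, and attaining $\Delta_z$ otherwise. Let $Z_k$ be the right side of (20) without the $O(1)$ term. The $Z_k$ are independent and centered, and $|Z_k|\le\sigma_k$. For large $k$, $\mathbb P(|Z_k|\ge\sigma_k/2)\ge c$.

On a path where $X_k=Q_k-b(t_k)$ is bounded,

$$X_{k+1}(i)-X_k(i)=\alpha_kZ_k+O(\alpha_k).$$

The sums of $\alpha_kZ_k$ over intervals of total step-size at most one are then uniformly bounded.

For 1), start with $\alpha_k=1/(k+1)$. Successively raise the step-size to $2^{-j}$ at a time $k_j$ so late that $\sigma_{k_j}\ge4^j$. Condition (3) is preserved. The second Borel–Cantelli lemma shows that $\alpha_{k_j}|Z_{k_j}|$ is almost surely unbounded.

For 2), take infinitely many disjoint intervals of the form $[k,k+\lfloor k^a\rfloor)$. Each has total step-size at most one. Its sum has variance of order $k^{2-3a}\ge1$, and each summand is $O(k^{-a/2})$ times the standard deviation. By the central limit theorem, these sums eventually exceed any fixed level with probability bounded away from zero. They are independent, so they are almost surely unbounded. □

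**Proposition 2.** *There are an MDP with $\gamma\equiv1$, an independent sampling scheme, and step-sizes satisfying (3) with the following properties. The max and mellowmax Bellman operators have the same nonempty set of fixed points. Mellowmax Q-learning converges almost surely, whereas standard Q-learning converges with probability zero.*

*Proof.* Take states $\{-1,1\}$ and two actions. The next state is uniform, the reward in original units is $s'$, and the four pairs are sampled uniformly. The fixed points of both operators are the constant vectors. For $j=1,2,\dots$, use one step of size $1/j$, followed by a run of $j^6$ steps of size $j^{-6}$. Condition (3) holds, and Corollary 1 applies to mellowmax.

For the max operator, consider the paths on which $Q_k$ converges and stays bounded by an integer $B$. Stopping the martingales below when $\|Q_k\|>B$ changes nothing on these paths. As in Corollary 1, the limit is a fixed point. Hence the temporal difference has absolute value $1+o(1)$.

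Put $\Gamma_k=Q_k(1,1)-Q_k(1,2)$. The conditional mean increment of the sum of the four entries is

$$\frac{\alpha_k}{4}\sum_s|Q_k(s,1)-Q_k(s,2)|.$$

The martingale part converges, so $\sum_k\alpha_k|\Gamma_k|<\infty$ on these paths.

The conditional mean increment of $\Gamma_k$ is $-\alpha_k\Gamma_k/4$. Within run $j$, divide $\Gamma_k$ by the product of the elapsed factors $1-\alpha_l/4$. This product lies in $[3/4,1]$, and the quotient is a martingale with total variance $O(j^{-6})$. By Doob's inequality and Borel–Cantelli, it stays within $j^{-2}$ of its initial value for all large $j$.

When the step of size $1/j$ samples $(1,1)$, it changes $\Gamma_k$ by $(1+o(1))/j$ in absolute value. Thus $|\Gamma_k|\ge1/(3j)$ just before or just after that step, for large $j$. It follows that $|\Gamma_k|\ge1/(5j)$ throughout one of the two adjacent runs.

Each run has total step-size one and is counted at most twice. The sum of $1/j$ over these sampling events diverges almost surely. Hence $\sum_k\alpha_k|\Gamma_k|=\infty$, and the paths under consideration have probability zero for every $B$. □

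## CONCLUSION

For the LSE and mellowmax operators, the Robbins–Monro convergence theorem needs only a solvable Bellman equation. In an arbitrary finite MDP, under the stated step-size conditions, the iterates converge after explicit linear and logarithmic terms are subtracted, and the softmax policies converge as well. The results are asymptotic and give no finite-time bound. They do not cover the Boltzmann softmax operator, which is not non-expansive.
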